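# Solving Two-Variable Linear Constraints Incrementally, to High Accuracy, in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-variable constraint is an inequality $ax_i+a'x_j\le c$. Difference constraints are the case $a=1$, $a'=-1$. Ramalingam, Song, Joskowicz and Miller repair a solution of $m$ difference constraints on $n$ variables in $O(m+n\log n)$ time per added constraint, and they ask whether more general systems can be solved incrementally.

We give a deterministic algorithm that processes $m$ additions of two-variable constraints in $m^{1+o(1)}$ time *in total*. The coefficients are scaled to lie in $[-1,1]$ and have polylogarithmically many bits, and the tolerance $\varepsilon$ may be as small as $2^{-\mathrm{polylog}\,m}$. After each addition, the algorithm either reports correctly that there is no solution in $[-1,1]^n$, or holds a point that violates no constraint by more than $\varepsilon$. The point is stored implicitly, and any coordinate can be read in $m^{o(1)}$ time.

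To our knowledge, no almost-linear bound has been published for two-variable systems even when all constraints are given in advance.

## 1 Introduction

Linear inequalities with two variables each can express what difference constraints express, such as deadlines and precedences. They can also express rates, such as a requirement that one activity last at most 1.5 times as long as another. When such a system is built one constraint at a time, we would like to have a solution available throughout, and to learn when none is left.

For difference constraints, Ramalingam, Song, Joskowicz and Miller [16] handle an addition with one run of Dijkstra's algorithm, so $m$ additions cost $O(m^2+mn\log n)$. They propose more general constraints as future work. Chen, Kyng, Liu, Meierhans and Probst Gutenberg [6] later obtained $m^{1+o(1)}$ total time for detecting when difference constraints with polynomially bounded integer constants become infeasible. Their algorithm does not maintain a solution, and they leave this open even for topological orders. For general two-variable systems, the fastest published high-accuracy method we know takes $\tilde O(m+n^{1.5})$ time on a single fixed instance [12].

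In this paper we show that a high-accuracy solution of a general two-variable system can be maintained, implicitly, through $m$ additions in $m^{1+o(1)}$ total time. Theorem 3 gives the precise statement. The bound is optimal up to the factor $m^{o(1)}$.

The algorithm guesses the slack of every constraint, and corrects the guesses whenever they contradict one another. It finds contradictions by reducing the system repeatedly to smaller systems. This outline comes from recent flow algorithms [5, 6, 7], which rely on distances in a graph. With general coefficients, an error is magnified or damped as it travels along a path, so there are no distances until each variable has been given a unit. Our unit for a variable is, roughly, *how far it can move if only $k$ variables may change*. It is computed by change propagation that gives up after $k$ variables, and it remains usable through a long sequence of updates. We also carry solutions back from the smaller systems, in such a way that each value depends on very few others.

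Section 2 gives definitions and two known tools, and Section 3 states the result. Section 4 presents a simple algorithm that takes few steps, each of them slow. Sections 5 and 6 develop the reduction, and Section 7 uses it to make the steps fast. Section 8 treats deletions. Sections 9 and 10 discuss earlier work and open questions.

## 2 Preliminaries

We assume that $m$ is sufficiently large, and $\tilde O$ hides factors polylogarithmic in $m$. We use the parameters

$$q=\lceil\log^{1/50}m\rceil,\qquad b=\lceil m^{1/q^2}\rceil,\qquad k=b^q .$$

Thus $b$ exceeds every polylogarithm, and $k^{O(1)}=\exp(O(\log^{49/50}m))=m^{o(1)}$. We let $M$ be the least power of two above $(m/\varepsilon)^3$. Our assumption on $\varepsilon$ will give $\log M=\tilde O(1)$.

**Definition 1 (Band).** *A band is an affine function $\rho$ of at most two variables. If it has two, their coefficients have opposite signs. We write $\rho[v]$ for the absolute value of the coefficient of $x_v$. Every system of bands implicitly contains the* box band *$x_v$ for each variable $v$. A point $x$ is a $K$-solution of the system if $|\rho(x)|\le K$ for all its bands.*

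The *degree* of a system is the largest number of bands containing one variable. Box bands do not count towards size or degree.

**Definition 2 (Derivation).** *A derivation of an affine function $\varphi$ from a system is an identity $\varphi=\sum\lambda_i\rho_i$, where the $\rho_i$ are bands of the system. Its weight is $\sum|\lambda_i|$. If the weight is at most 1, then $\varphi$* follows *from the system. A* contradiction *is a derivation of weight at most 1 of a constant of absolute value greater than 3.*

If $\varphi$ follows from a system, then $|\varphi(x)|\le K$ at every $K$-solution $x$. Also, the coefficients of $\varphi$ are no larger than the largest coefficient in the system.

**Theorem 1.** *A system of bands has either a 3-solution or a contradiction, and one can be found in polynomial time.*

This is linear programming duality applied to $\min_x\max_\rho|\rho(x)|$. The only other result we use without proof is the following.

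**Theorem 2 (Kyng, Meierhans and Probst Gutenberg [15], Theorem 1.2 and the remark after it).** *Let an undirected graph with at most $m$ edges and lengths in $[1,m]$ undergo polynomially many edge insertions and deletions. There is a deterministic data structure that takes $\exp(O(\log^{20/21}m\log\log m))$ time per initial edge and per update. It estimates any distance within a factor $\exp(O(\log^{6/7}m\log\log m))$ in $\tilde O(1)$ time, and it outputs a path with this guarantee in $\tilde O(1)$ time per edge.*

We apply it to initially empty unweighted graphs, after joining every vertex to an extra vertex by an edge of length $m$. For a suitable $\gamma=\exp(O(\log^{6/7}m\log\log m))$, a query then either returns a simple path of at most $\gamma$ edges or shows that the distance exceeds $2\log m+2$. The time is $O(b)$ per vertex, update and query.

## 3 The Problem

Constraints $ax_i+a'x_j\le c$ are added one at a time, and either coefficient may be zero. We call $[-1,1]^n$ *the box*. A point is *$\varepsilon$-feasible* if $ax_i+a'x_j\le c+\varepsilon$ for every constraint added so far.

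**Theorem 3.** *Fix a constant $c_0$, and let $m$ and $\varepsilon$ be given with $2^{-\log^{c_0}m}\le\varepsilon\le1$. Let up to $m$ constraints be added, whose numbers $a,a',c$ are rationals in $[-1,1]$ with at most $\log^{c_0}m$ bits. There is a deterministic algorithm that, after each addition, either*

1. *reports correctly that the constraints have no solution in the box, and stops, or*
2. *holds an implicit representation of an $\varepsilon$-feasible point.*

*Its total time is $m\exp(O(\log^{49/50}m))$. Any coordinate of the current point can be read in $\exp(O(\log^{49/50}m))$ time.*

Later constraints may depend on values read earlier. Bounds on the variables can be added as ordinary constraints. If every $c$ is first lowered by $\varepsilon$, the algorithm maintains an exact solution for as long as some point of the box has slack $\varepsilon$ in every constraint.

As a special case, represent an arc $u\to v$ of a directed graph by $x_u-x_v\le-1/n$, and take $\varepsilon=1/(2n)$. Comparing values then gives a topological order, until the first cycle appears and is reported.

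We simplify the input in two ways. First, we use the standard reduction to coefficients of opposite signs [10]. Introduce variables $x^+$ and $x^-$, standing for $x$ and $-x$. If $aa'\le0$, replace a constraint by
$$ax_i^++a'x_j^+\le c\quad\text{and}\quad-ax_i^--a'x_j^-\le c.$$
Otherwise replace it by
$$ax_i^+-a'x_j^-\le c\quad\text{and}\quad-ax_i^-+a'x_j^+\le c.$$
An $\varepsilon$-feasible point of the new system gives the $\varepsilon$-feasible point $(x^+-x^-)/2$ of the old one.

Second, we give each occurrence of a variable its own copy, tied to the previous copy by two opposite inequalities. Every variable then occurs in at most five constraints. Errors add up along the copies, so we divide $\varepsilon$ by $4m+1$.

Both changes preserve solvability in the box, and together they multiply the number of constraints by at most 10. From now on, $m$ and $\varepsilon$ refer to the simplified system.

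## 4 A Simple Algorithm

For a constraint $e$, let $\sigma_e(x)=c+\varepsilon-ax_i-a'x_j$ be its relaxed slack. The algorithm keeps a *price* $f_e>0$, and thinks of $1/f_e$ as a guess for this slack. It also keeps an approximation $\bar f_e$ of the price. Both equal 1 when $e$ is added. For a parameter $K\ge1$, the band of $e$ is

$$\rho_e(x)=K\,(\bar f_e\,\sigma_e(x)-1).$$

A $K$-solution of these bands has $\sigma_e(x)\ge0$ for all $e$, so it is $\varepsilon$-feasible.

Suppose that we have numbers $\lambda_e$ such that

$$\sum_e|\lambda_e|\le1\quad\text{and}\quad\sum_e\lambda_e\rho_e(x)\le-1\ \text{ for all $x$ in the box.}\tag{1}$$

A *step* adds $\eta\lambda_e\bar f_e$ to each $f_e$, where $\eta=1/(8K)$. Let $\Phi_0=m(4+\ln(1/\varepsilon))$.

**Theorem 4.** *Suppose that the constraints added so far have a solution in the box, and that before each step $|f_e/\bar f_e-1|\le\eta$ for all $e$. Then at most $16K^2\Phi_0$ steps have been taken, and no price has exceeded $(2\Phi_0+2)/\varepsilon$.*

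**Proof.** Let $x^*$ be such a solution, so that $\varepsilon\le\sigma_e(x^*)\le4$. Let $\omega(t)=t-1-\ln t\ge0$, and let
$$\Phi=\sum_e\omega(f_e\sigma_e(x^*)),$$
summed over the constraints present. The additions increase $\Phi$ by at most $m(3+\ln(1/\varepsilon))\le\Phi_0-1$ in total.

Consider a step, and put $r_e=\bar f_e/f_e$. Then $|r_e-1|\le1/(7K)$. Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, the change in $\Phi$ is

$$\begin{aligned}
&\eta\sum\lambda_e\bar f_e\sigma_e(x^*)-\sum\ln(1+\eta\lambda_er_e)\\
&\quad\le\frac{\eta}{K}\sum\lambda_e\rho_e(x^*)+\eta\sum\lambda_e(1-r_e)+2\eta^2\\
&\quad\le\frac{\eta}{K}\Big(-1+\frac17+\frac14\Big)\le-\frac1{16K^2}.
\end{aligned}$$

This bounds the number of steps and shows that $\Phi\le\Phi_0$ always. The bound on the prices follows from $\omega(t)\ge t/2-1$. $\square$

The simple algorithm takes $K=3$ and $\bar f=f$. After an addition it applies Theorem 1. A 3-solution is an $\varepsilon$-feasible point. A contradiction gives (1), once we choose its sign and drop its box bands, and then the algorithm takes a step and tries again. It reports infeasibility if a bound of Theorem 4 is exceeded.

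This takes $\tilde O(m)$ steps over all the additions, but each step solves a linear program. We can afford $K=k^{O(1)}$, and the next three sections use that freedom to make the steps cheap.

## 5 Maintaining Short Closed Walks

This section is about graphs only. We want to select few edges so that every other edge closes a short walk with them. The method adapts the dynamic spanners of [6, 7]. We begin with a graph that does not change.

**Theorem 5.** *Let walks in a fixed graph, called requests, arrive one at a time. Suppose that each visits at most $g$ vertices, that each vertex is visited by at most $\Delta\le m^2$ requests, and that their endpoints lie in a given set of $\nu\le m$ vertices. On arrival, each request can be either accepted or given a route, which is a chain of at most $\gamma$ accepted requests joining its endpoints. Only $\tilde O(\nu)$ requests are accepted, and each vertex is visited by $\tilde O(\gamma g\Delta)$ routes. The total time is $\tilde O(bg\Delta\nu)$.*

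**Proof.** There are stages $i=0,\dots,\lceil\log\Delta\rceil$. Stage $i$ keeps a graph $F_i$ on the endpoints, using Theorem 2. Its edges are requests accepted at that stage. A request enters stage 0, and stage $i$ treats it as follows.

1. If the query for its endpoints returns a path in $F_i$, that path is its route. An edge is removed from $F_i$ once $Q_i=\lceil6\gamma g\Delta/2^i\rceil$ routes have used it.
2. Otherwise, if every vertex of the request lies on fewer than $2^i$ requests accepted at stage $i$, it is accepted and inserted into $F_i$.
3. Otherwise it passes to the next stage.

The third case cannot occur at the last stage.

We show by induction that at most $6g\Delta\nu/2^i$ requests reach stage $i$. This holds for $i=0$, since there are at most $\Delta\nu$ requests. If it holds for $i$, then at most $\nu$ edges are removed from $F_i$, by the choice of $Q_i$.

The graph $F_i$ has no cycle of length at most $2\log m+2$. It therefore has at most $2\nu$ edges, because a denser graph has a subgraph of minimum degree 3, and hence such a cycle. So stage $i$ accepts at most $3\nu$ requests, and at most $3g\nu/2^i$ vertices lie on $2^i$ of them. Each request passed on visits one of these vertices, which proves the claim for $i+1$.

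Finally, a vertex is visited by at most $2^iQ_i=O(\gamma g\Delta)$ routes of stage $i$. $\square$

Now consider a multigraph $H$ with a fixed set of possible edges. Each edge has two *ends*, and the vertices of $H$ are the parts of a partition of all the ends. An update either *activates* an edge or *splits* a vertex into two parts. A closed walk is a cyclic sequence of oriented edges in which, at each *junction* between consecutive edges, the two ends that meet lie in the same vertex.

**Theorem 6.** *Suppose that $H$ never has more than $\nu\le m$ vertices, each with at most $\Delta\le m$ ends. In total time $b^{O(1)}\Delta\nu$ we can select $\tilde O(b\nu)$ active edges, irrevocably, and maintain a closed walk for every unselected active edge $e$. This walk has at most $b$ edges, uses $e$ exactly once, and otherwise uses only selected edges. Each vertex lies on at most $b\Delta$ of these walks.*

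**Proof.** Let $L=q^2$, and let $t<b^L$ be the number of splits so far. For $0\le j\le L$, let $t_j$ be the largest multiple of $b^{L-j}$ not exceeding $t$. Let $H_j$ have the vertices that existed after $t_j$ splits. Thus $H_0$ has the initial vertices and $H_L=H$.

Layer $j$ runs Theorem 5 in $H_j$, and is restarted whenever $t_j$ changes. For each active edge $e$ not accepted by the current runs of layers $0,\dots,j$, it provides a closed walk $Z_j(e)$ in $H_j$. An edge is selected the first time any layer accepts it.

In layer 0, the request for $e$ is $e$ itself. In layer $j>0$, if $Z_{j-1}(e)$ is still closed in $H_j$, we keep it. Otherwise the request for $e$ is the maximal stretch of $Z_{j-1}(e)$ around $e$ that is a walk in $H_j$. Its endpoints are among the at most $2b^{L-j+1}$ vertices produced by the splits between $t_{j-1}$ and $t_j$. If a request is not accepted, $Z_j(e)$ is the request together with its route. By induction, $e$ occurs once in $Z_j(e)$, and its other edges were accepted by the current runs.

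Each layer multiplies the length bound by at most $\gamma+1$. By Theorem 5, it multiplies the bound on the number of walks through a vertex by $\gamma^{O(L)}$. Since
$$\gamma^{O(L^2)}=\exp\big(O(\log^{6/7+4/50}m\,\log\log m)\big)\le b,$$
the bounds $b$ and $b\Delta$ hold.

Each layer stores only the walks it changes, indexed by their edges. A restart of layer $j>0$ therefore inspects only walks through split vertices. Its run takes $b^{L-j+O(1)}\Delta$ time and accepts $\tilde O(b^{L-j+1})$ edges. There are at most $\nu/b^{L-j}$ restarts. Layer 0 runs once, and each activation passes once through the layers. Summing gives the result. $\square$

## 6 Shrinking a System of Bands

This section proves the following reduction.

**Theorem 7.** *Let a system $S$ of bands undergo at most $N/k$ insertions and deletions, where $k\le N\le m$. Suppose that $S$ always has at most $N$ bands and degree at most $D\le b$. Suppose also that its coefficients, including constant terms, are multiples of $1/m$ of absolute value at most $M$. In total time $Nk^{O(1)}$ we can maintain a system $S'$, and a list of contradictions of $S$, with these properties.*

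*(a) At most $b^3N/k$ bands are ever placed in $S'$, and $S'$ has degree $\tilde O(D)$.*

*(b) Each band of $S'$ follows from the current $S$. Its derivation has $k^{O(1)}$ terms and stays fixed while the band is in $S'$. Each band of $S$, other than a box band, occurs in $\tilde O(1)$ of these derivations.*

*(c) If the list is empty and $K\ge1$, every $K$-solution $y$ of $S'$ determines a $b^2K$-solution $x$ of $S$. Each coordinate of $x$ is an affine function of $\tilde O(1)$ coordinates of $y$, and this function can be found in $k^{O(1)}$ time.*

A constant band is listed if it is a contradiction, and is otherwise ignored. The other initial bands, and the box bands of their variables, are called *old*. A variable becomes a *terminal* when a band containing it is inserted or deleted. The units, distances and clusters below are computed once, from the old bands.

### A Unit for Every Variable

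A *pointer* from $u$ is an old band $\rho$ containing $u$. It leads to the other variable $w$ of $\rho$, if there is one. The equation $\rho=0$ then expresses $x_u$ in terms of $x_w$, with slope $\rho[w]/\rho[u]$.

Suppose that each variable has at most one pointer, and that the slopes around every cycle of pointers multiply to less than 1. Follow the pointers from $u$. If they stop at a variable with no pointer, called a *root*, the equations express $x_u$ as an affine function $Y_u$ of the root. If they end with a one-variable band or enter a cycle, the equations give a constant $Y_u$, and we call $u$ *grounded*. In either case $x_u-Y_u$ has a derivation from the bands on the path, of weight at most $\mathrm{cost}(u)$, where

$$\mathrm{cost}(u)=\frac{1+\rho[w]\,\mathrm{cost}(w)}{\rho[u]},\qquad \mathrm{cost}(\text{root})=0.\tag{2}$$

Around a cycle this is a convergent geometric series. Here and below, terms in $w$ are omitted for a one-variable band. Removing a pointer can only lower costs.

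Call a vector $\xi\ge0$ *admissible* if $\rho[u]\xi_u\le1+\rho[w]\xi_w$ for every old band and both orders of its variables. Equivalently, moving $x$ by $\xi$ changes no old band by more than 1. A coordinatewise maximum of admissible vectors is admissible, and the box bands force $\xi\le1$.

**Theorem 8.** *In $Nk^{O(1)}$ time we can find an admissible vector $s\ge1/M$, and pointers as above, such that:*

*(i) for each $v$, some admissible $\xi\le s$ with at most $k$ nonzero coordinates has $\xi_v=s_v$;*

*(ii) $\mathrm{cost}(v)\le2s_v$ for each $v$;*

*(iii) there are $\tilde O(N/k)$ roots, and each connected component of the pointers has $k^{O(1)}$ variables.*

**Proof.** To *push* $v$ by $r$, start with $\xi_v=r$ and all other coordinates zero. In each round, simultaneously raise every $\xi_w$ to the largest value $(\rho[u]\xi_u-1)/\rho[w]$ over its two-variable bands, if that is larger than $\xi_w$. The push fails as soon as a one-variable band has $\rho[u]\xi_u>1$, or more than $k$ coordinates are positive, or round $k$ raises a value. Otherwise it succeeds when a round raises nothing, and $\xi$ is then admissible.

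Pushing by $1/M$ succeeds and pushing by 2 fails. By doubling, find $r_v$ such that pushing $v$ by $r_v$ succeeds and pushing it by $2r_v$ fails. Let $s$ be the maximum of the successful vectors. Then (i) holds and $s_v\ge r_v$.

Consider the failed pushes that made more than $k$ coordinates positive. Greedily choose $\tilde O(N/k)$ roots so that each of these pushes reached a root.

A value raised in one round comes from a value set in the previous round. Tracing back, the failed push of $v$ gives a walk from $v$ with positive values, starting at $2r_v$. Consecutive values $t$ at $u$ and $t'$ at $w$ satisfy $\rho[u]t=1+\rho[w]t'$. We choose the walk according to the reason for failure: it ends with a violated one-variable band, or ends at a root, or has $k+1$ entries among at most $k$ variables. If it repeats a variable, we stop it at the first repetition. The second value at a repeated variable exceeds the first.

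For a variable $u$ that is not a root, let $t_u$ be its least value on any of these walks. Its pointer is the next band of that walk. For a root let $t_u=0$. Every pointer now satisfies
$$\rho[u]t_u\ge1+\rho[w]t_w.$$
Hence the slopes around a cycle multiply to less than 1, and (2) gives $\mathrm{cost}(u)\le t_u\le2r_u\le2s_u$.

Finally, consider each component with more than $k$ variables. Remove one pointer from its cycle, if it has one. Then repeatedly detach a deepest subtree with at least $k$ variables. This creates $O(N/k)$ more roots and leaves components of size $O(kD)$. $\square$

We regard $s_v$ as the unit of $v$. An old band on $u$ and $w$ becomes an undirected edge of length

$$\mathrm{len}(\rho)=\frac1{\min(\rho[u]s_u,\ \rho[w]s_w)}\ge\frac1M.$$

The two numbers in the minimum differ by at most 1, because $s$ is admissible. This has two consequences.

First, *a ball of radius less than $1/2$ has at most $k$ variables*. Indeed, take $\xi$ from (i) for its center. Across any edge, $\xi_w/s_w\ge\xi_u/s_u-2\,\mathrm{len}(\rho)$, so $\xi$ is positive throughout the ball.

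Second, if any edge $\rho$ is used as a pointer from $u$ to $w$, then (2) gives

$$1+\frac{\mathrm{cost}(u)}{s_u}\le(1+\mathrm{len}(\rho))\Big(1+\frac{\mathrm{cost}(w)}{s_w}\Big).\tag{3}$$

### Clusters

Let $\Gamma=40\lceil\log m\rceil$ and $R_j=\Gamma^{-j}/16$. Let $J=\tilde O(1)$ be least with $4R_{J-1}\le1/M$. For each *scale* $j=1,\dots,J$ we partition the variables into *kernels*. The *cluster* of a kernel is the set of variables within distance $3R_j$ of it.

We use the construction of Awerbuch and Peleg [4], which works in rounds. When a round starts, all variables not yet in a kernel are available. Pick an available *center* $c$ and let $A=\{c\}$. Let $A^+$ be the set of available variables within $6R_j$ of $A$, and replace $A$ by $A^+$ as long as $|A^+|>2|A|$. Then make $A$ a kernel and make $A^+$ unavailable. Repeat until nothing is available.

The clusters of one round are disjoint, and its kernels take at least half of the remaining variables. So a variable lies in at most $\Gamma$ clusters of each scale. A kernel grows at most $\log(2m)$ times, so its cluster has a spanning tree of depth at most $R_{j-1}$ from the center. In particular, a cluster has at most $k$ variables.

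Apply Theorem 1 to the old bands inside each cluster $C$. If this gives a contradiction, we list it for as long as $C$ has no terminal.

Otherwise we have a 3-solution $z$. Let $h$ maximize $h_c$, where $c$ is the center, among moves that change no band inside $C$ by more than 1. Since $s$ is such a move, $h_c\ge s_c$. By duality, a band
$$\mu_C=x_c/h_c+\text{constant}$$
follows from the bands inside $C$. For any number $Y$, the point

$$X=z+(\mu_C(Y)-\mu_C(z_c))\,h\tag{4}$$

has $X_c=Y$ and is a $(6+|\mu_C(Y)|)$-solution of the bands inside $C$.

### Estimates

We build a pointer structure on *nodes*, which are copies of variables. Each node $p$ has an *estimate* $Y_p$, defined by its pointer path as before, and a fixed *tolerance* $\tau_p$. A node is asleep or awake, and once awake it stays so. There are four kinds, listed with the tolerance of a copy of $v$.

1. The *base* has one node per variable, with the pointers of Theorem 8. It is always awake, and $\tau_p=3s_v$.
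2. Each cluster of scale $j$ has an *upper tree*, a copy of its spanning tree with pointers towards the center. It wakes when the cluster first contains a terminal, and $\tau_p=4R_{j-1}s_v$.
3. Each cluster of scale $j$, with center $c$, has a second such copy, its *lower tree*. Its center points, with slope 1 and no cost, to another copy of $c$. For $j\le3$ this is the base node. For $j>3$ it is the node in the upper tree of the scale-$(j-3)$ cluster whose kernel contains $c$. The lower tree wakes with that node and uses the same formula for its tolerances.
4. Each variable has an isolated root node with tolerance 0, which wakes when the variable becomes a terminal.

When an old band is deleted, we *cut* all pointers that use it. By (3) and Theorem 8(ii), $\mathrm{cost}(p)\le\tau_p\le3s_v$ at all times.

The awake nodes whose paths end at one root form a *piece*. A variable has $\tilde O(1)$ nodes, and a connected component has $k^{O(1)}$ nodes. An update wakes $\tilde O(1)$ components and cuts $\tilde O(1)$ pointers, so there are $\tilde O(N/k)$ pieces.

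A *link* $\ell$ is a condition on one or two estimates, expressed by an affine function $\kappa_\ell$ of the roots.

- For each old band $\rho$, and each choice of nodes $p,p'$ for its variables $u,w$, there is a link
$$\kappa_\ell=\frac{\rho(Y_p,Y_{p'})}{1+\rho[u]\tau_p+\rho[w]\tau_{p'}}.$$
It dies when $\rho$ is deleted.
- For each $\mu_C$ there is a link of the same form, using the center of the lower tree of $C$. It dies when $C$ first contains a terminal.
- For any two nodes of one variable there is a link $\kappa_\ell=(Y_p-Y_{p'})/(\tau_p+\tau_{p'})$. It never dies.

A link is *live* if its nodes are awake and it has not died. For a live link, $\kappa_\ell$ follows from the current $S$. An update kills $\tilde O(1)$ links.

### The Graph of Links

There are too many links to keep them all. We make them the edges of a graph $H$ and apply Theorem 6. A link has an end at each of its nodes, and a link with one node gets a dummy second end.

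Consider an end at a node $p$ of a piece. Its *strength* is the absolute coefficient with which the root enters $\kappa_\ell$ through $Y_p$. The slope of a pointer path is at most $\max(1,M\cdot\mathrm{cost})\le3M$, and every positive tolerance is at least $M^{-3}$. Hence strengths are at most $3M^4$. A cut multiplies all strengths in the detached piece by a common factor. No sequence of cuts divides a strength by more than $3M$, since the divisor is the slope of the former path from the new root to the old one.

Nodes first become a piece at the start, or by waking, or through a cut among grounded nodes. At that moment we sort their ends by strength, including ends of links that are not yet live. We group them greedily into *classes*, which lie in disjoint intervals of the form $[\alpha,(1+1/b)\alpha]$. A later cut divides each class between the two pieces.

A class becomes *strong* when one of its ends has strength at least 1, and its parts stay strong. Strengths in strong classes thus lie between $1/(6M)$ and $3M^4$. So a piece has $\tilde O(b)$ strong classes.

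Pack the initial components of the pointer structure into $\tilde O(N/k)$ groups of $k^{O(1)}$ nodes each. The vertices of $H$ are as follows.

- Each end of a dead link is a vertex by itself, and leaves its class.
- Each strong class is a vertex.
- All remaining ends of a group, including dummy ends, form its *ground vertex*.

This partition is only ever refined. The creation of a piece, a cut, or the death of a link adds $\tilde O(b)$ vertices. Hence $H$ has $\tilde O(bN/k)$ vertices, each with $k^{O(1)}$ ends.

We activate each link when it becomes live. Theorem 6 selects $\tilde O(b^2N/k)$ links and gives every other live link a closed walk. A dead link is isolated in $H$, so it lies on none of these walks.

### Testing the Unselected Links

At a junction in a strong class, the two ends involve the same root, and their strengths agree within a factor $1+1/b$. We can cancel the root by adding signed multiples of the two links. Do this at every inner junction of a stretch of at most $b$ links, and scale the multipliers to have total weight 1. Since $(1+1/b)^b<3$, every link on the stretch then has weight at least $1/(3b)$. We call the resulting function the *residue* of the stretch.

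Each unselected live link $\ell$ is tested in one of two ways. The test either selects $\ell$ or produces a constant that follows from $S$. The constant is listed if it is a contradiction.

*Case 1: the walk of $\ell$ visits a ground vertex.* Take the maximal stretch around $\ell$ with no ground vertex at an inner junction, and let $\varphi$ be its residue. Each of its two outer ends contributes either no variable or a variable with absolute coefficient less than 1. Cancel these with box bands and divide by 3. This is the constant.

*Case 2: all junctions are in strong classes.* For each piece $P$ that the walk visits, open the walk at a junction in $P$. The residue $\varphi_P$ involves only the root of $P$.

Every piece keeps a set of one-variable bands called *anchors*, which always includes the box band of its root. Suppose that for some visited $P$, the coefficient of $\varphi_P$ is $t$ times that of an anchor $\beta$ of $P$, with $|t|\le2$. Then we put $\varphi=\varphi_P$, and the constant is $(\varphi-t\beta)/3$.

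If there is no such $P$, we select $\ell$ and make $\varphi_P$ an anchor of $P$ for *every* visited $P$. These anchors form a *family*. The family is discarded when one of its pieces is cut or a link of its walk dies.

A new anchor has a coefficient more than twice as large, in absolute value, as every anchor then present at its piece. These coefficients lie between 1 and $M$, so a piece belongs to at most $\log M$ families at a time. A cut or a death therefore discards at most $\log M$ families. Counting both discarded and surviving families, Case 2 selects $\tilde O(N/k)$ links.

We repeat a test, withdrawing its old constant, when its walk changes, when its anchor is discarded, or when a pointer is cut in a component that its walk meets. By Theorem 6, a component is met by $k^{O(1)}$ walks. So $Nk^{O(1)}$ tests are made in all.

### The Smaller System

When a link is selected, we mark its nodes, one at a time. From a newly marked node we follow pointers to the first node that is a root, lies on the path of an earlier marked node, or repeats. If there is such a node, we mark it too. Marks are permanent.

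The *segment* of a marked node is its pointer path up to the next marked node, or to the end of the path. No pointer lies in two segments. Eliminating the inner nodes of a segment gives a combination of its bands, which we scale to weight 1. This is the band of the segment. A segment that uses no band is ignored.

The system $S'$ consists of:

- the inserted bands that are still in $S$;
- the bands $\rho$ and $\mu_C$ that have a selected live link;
- the bands of the segments.

A marking or a cut changes $O(1)$ segments, so $\tilde O(b^2N/k)$ bands are ever placed in $S'$. An old band lies in $\tilde O(1)$ clusters and is used by $\tilde O(1)$ pointers. A segment band containing a variable uses an old band containing that variable. These facts give parts (a) and (b) of Theorem 7.

**Theorem 9.** *If no contradiction is listed and $y$ is a $K$-solution of $S'$, with $K\ge1$, then every live link has $|\kappa_\ell(y)|\le K_1$, where $K_1=36bK$.*

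**Proof.** Let $p$ be a marked copy of $v$. Grouping the derivation of $x_v-Y_p$ by segments gives $|y_v-Y_p(y)|\le K\tau_p$. So $|\kappa_\ell(y)|\le K$ for every selected live link. Anchors follow from selected live links and box bands, so they obey the same bound.

For an unselected link, the constant from its test has absolute value at most 3. In both cases this gives $|\varphi(y)|\le9+2K$. The link occurs once in $\varphi$, with weight at least $1/(3b)$, and all the other links in $\varphi$ are selected. Hence $|\kappa_\ell(y)|\le3b(9+3K)\le K_1$. $\square$

### Extending a Solution

We now prove part (c). All estimates are evaluated at $y$. Let $\delta(v)$ be the smaller of $1/4$ and the distance from $v$ to the nearest terminal. A cluster $C$ of scale $j$ with center $c$ is *in use* if $3R_{j-1}\le\delta(c)\le5R_{j-2}$. In that case

$$2R_{j-1}\le\delta(v)\le6R_{j-2}\qquad\text{for all }v\in C,\tag{5}$$

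so $C$ has no terminal.

The lower tree of a cluster in use is awake. This is clear for $j\le3$. For $j>3$, there is a terminal within $5R_{j-2}\le3R_{j-3}$ of $c$, and it lies in the cluster from which the tree hangs. By (5), the copy $p$ of $v$ in this lower tree satisfies
$$\tau_p\le T_v,\qquad\text{where } T_v=2\Gamma^3\delta(v)s_v.$$

Every nonterminal $v$ lies in the kernel of a cluster in use. To see this, choose $j$ with $4R_{j-1}\le\delta(v)<4R_{j-2}$, which is possible because $\delta(v)\ge1/M$.

For $C$ in use, let $X^C$ be given by (4), with $Y$ the estimate at the center of its lower tree. The link of $\mu_C$ has denominator at most 4, because $h_c\ge s_c$. So $X^C$ is a $10K_1$-solution of the bands inside $C$. Applying this along the lower tree gives
$$|X^C_v-Y_p|\le10K_1T_v.$$
The links between copies of $v$ show that these estimates $Y_p$ differ from one another by at most $2K_1T_v$. Thus the values $X^C_v$, over all clusters in use that contain $v$, differ by at most $22K_1T_v$.

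For $C$ in use of scale $j$, define
$$\psi_C(v)=\max\Big(0,\ 1-\frac{\mathrm{dist}(v,\text{kernel of }C)}{R_j}\Big),\qquad \phi_C(v)=\frac{\psi_C(v)}{\sum_{C'}\psi_{C'}(v)}.$$
The denominator is at least 1 for a nonterminal. We set

$$x_v=y_v\ \text{ for terminals},\qquad x_v=\sum_C\phi_C(v)X^C_v\ \text{ for nonterminals}.$$

Variables that have never occurred in $S$ get the value 0. Each $x_v$ is an affine function of at most $J\Gamma$ coordinates of $y$, and it is found by searching balls of at most $k$ variables.

**Theorem 10.** *Under the assumptions of Theorem 9, $x$ is an $\tilde O(K_1)$-solution of $S$.*

**Proof.** An inserted band belongs to $S'$ and contains only terminals, so it is satisfied. So is the box band of a terminal. Let $\rho$ be a surviving old band.

Every old variable $v$ has an awake node $p$ with $\tau_p\le T_v$ and $|x_v-Y_p|\le12K_1T_v$. For a terminal this is its isolated node. The link of $\rho$ on these nodes gives

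$$|\rho(x)|\le13K_1\,(1+\rho[u]T_u+\rho[w]T_w).\tag{6}$$

*Case 1: $\rho$ has one variable.* Then $\rho[u]s_u\le1$, and (6) is $O(\Gamma^3K_1)$.

For two variables, write $\mathrm{len}=\mathrm{len}(\rho)$. Both $\rho[u]s_u$ and $\rho[w]s_w$ are at most $1+1/\mathrm{len}$.

*Case 2: $\min(\delta(u),\delta(w))\le6\Gamma^2\,\mathrm{len}$.* Both $\delta(u)$ and $\delta(w)$ are then $O(\Gamma^2\,\mathrm{len})$, as well as at most 1. So (6) is $O(\Gamma^5K_1)$.

*Case 3: $\min(\delta(u),\delta(w))>6\Gamma^2\,\mathrm{len}$.* Neither variable is a terminal. Let $C$ be in use, of scale $j$, with $\psi_C$ positive at $u$ or $w$. By (5), $\mathrm{len}<R_j$, so $C$ contains both variables. Also by (5),
$$|\psi_C(u)-\psi_C(w)|\le\frac{\mathrm{len}}{R_j}\le\frac{6\Gamma^2\,\mathrm{len}}{\delta(w)}.$$
There are at most $J\Gamma$ such clusters, so
$$\sum_C|\phi_C(u)-\phi_C(w)|\le\frac{12J\Gamma^3\,\mathrm{len}}{\delta(w)}.$$
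Now
$$\rho(x)=\sum_C\phi_C(u)\,\rho(X^C)\ \pm\ \rho[w]\sum_C(\phi_C(w)-\phi_C(u))X^C_w.$$
The first sum has absolute value at most $10K_1$. In the second sum the coefficients add to zero, and the values $X^C_w$ differ by at most $22K_1T_w$. The second term is therefore at most
$$O(J\Gamma^6K_1)\cdot\mathrm{len}\cdot\rho[w]s_w=O(J\Gamma^6K_1).\qquad\square$$

Since $\tilde O(K_1)\le b^2K$, this proves part (c).

Each push, cluster, segment and test involves $k^{O(1)}$ bands. It can be handled in exact rational arithmetic, on numbers of $k^{O(1)}$ bits, in $k^{O(1)}$ time. After a waking, marking or cut we recompute the data of the affected component. The total time is $Nk^{O(1)}$, and Theorem 7 is proved.

## 7 An Improved Algorithm

### A Hierarchy of Systems

To *round* a band is to move each coefficient towards zero, to a multiple of $1/m$. This changes its value in the box by at most $3/m$. Because of the box bands, a $K'$-solution of a rounded system, with $K'\ge1$, is a $2K'$-solution of the original.

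Let $S_0$ consist of the rounded bands $\rho_e$ of Section 4. Put $N_0=m$ and $N_{i+1}=b^3N_i/k$, and let $d$ be least with $N_d\le k$. Then $d\le2q$.

For $i<d$, apply Theorem 7 to $S_i$, and let $S_{i+1}$ be the rounded system $S'$. After every $\lfloor N_i/k\rfloor$ updates to $S_i$, delete all of $S_{i+1}$ and start afresh. Deletions are passed on before insertions. After each change to $S_d$, apply Theorem 1 to it directly.

The degrees are at most $\tilde O(1)^d\le b$, as Theorem 7 requires. The number of updates grows by a factor $O(b^3)$ per level, and $b^{O(d)}=k^{O(1)}$. So $U$ updates to $S_0$ cost $(U+m)k^{O(1)}$ time.

Set $K=6(2b^2)^d=k^{O(1)}$. If no level has a contradiction, the 3-solution of $S_d$ extends, level by level, to a $K$-solution of the bands $\rho_e$. This is the $\varepsilon$-feasible point that the algorithm holds. Reading one coordinate evaluates $\tilde O(1)^d\le b$ affine functions, which takes $k^{O(1)}$ time.

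Suppose instead that some level has a contradiction, and choose its sign so that the constant is less than $-3$. Substitute the stored derivations into it, down to the bands $\rho_e$, and drop the box bands. The total weight stays at most 1. At any point of the box, the dropped terms contribute at most 1, and rounding contributes at most $3(d+1)/m\le1$. So the resulting multipliers satisfy (1).

### Taking Steps Lazily

A fully expanded contradiction may be very long, so we expand it only as needed. Every band in the hierarchy carries a *credit*, initially zero. To *flush* a band of $S_{i+1}$ with credit $w$ and derivation $\sum\lambda_j\rho_j$, add $w\lambda_j$ to the credit of each $\rho_j$ and reset $w$ to zero. Credit given to a box band is discarded.

Let $w_e$ be the credit that the band of $e$ in $S_0$ would have if everything were flushed. We define
$$f_e=\bar f_e(1+w_e).$$
Flushing does not change the prices. Adding $\eta$ times the multipliers of a contradiction to the credits of its bands performs exactly one step of Section 4.

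To *refresh* $e$, delete its band from $S_0$. Flush every band that is deleted from the hierarchy as a result, highest level first. By Theorem 7(b), all of $w_e$ has now arrived. Set $\bar f_e=f_e$, and insert the new band with zero credit. Bands that are deleted as a result of an insertion are flushed in the same way.

Figure 1 gives the algorithm, with threshold $\theta=\eta/b$.

```
function AddConstraint(e)
begin
[1]  set the price of e to 1 and insert its band into S_0
[2]  loop
[3]     while some band has |credit| > θ do
[4]        if it is in S_0 then refresh its constraint
[5]        else flush it
[6]     if no level has a contradiction then return true
[7]     credit η times the multipliers of one contradiction
end
```

*Figure 1: Adding a constraint. The algorithm stops and reports infeasibility if the number of steps, or a price about to be stored in a refresh, exceeds its bound in Theorem 4.*

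**Proof of Theorem 3.** When line [7] is reached, all credits have absolute value at most $\theta$. By Theorem 7(b), at most $\tilde O(1)^d\le b$ chains of derivations lead down to one band of $S_0$. Hence $|w_e|\le b\theta=\eta$, and Theorem 4 applies. A report of infeasibility is therefore correct. The test on prices also keeps all coefficients below $M$. When the algorithm returns true, it holds an $\varepsilon$-feasible point, as shown above.

There are at most $16K^2\Phi_0+1=mk^{O(1)}$ steps. Let $\Psi$ be the sum, over all levels $i$ and all bands of $S_i$, of $i+1$ times the absolute credit. A step increases $\Psi$ by at most $(d+1)\eta$. No flush increases it, and each execution of line [4] or [5] decreases it by at least $\theta$. So these lines are executed $mk^{O(1)}$ times, and $S_0$ receives $mk^{O(1)}$ updates. Every other flush is charged to the deletion of its band. The total number of operations is $mk^{O(1)}$.

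It remains to keep the credits and prices short. We round credits towards zero to multiples of $M^{-3}$, and store $\bar f_e$ with $3\log M$ significant bits. One rounding changes the numbers $\ln f_e$ by $O(M^{-3})$ in total, and so changes $\Phi$ by $O(\Phi_0M^{-3})$. There are fewer than $m^2$ roundings. Together they add less than 1 to $\Phi$, and the proof of Theorem 4 leaves room for this. $\square$

## 8 Handling Deletions and Infeasible Systems

As in [16], a deletion leaves the current point valid. We can therefore ignore deletions until they matter.

**Theorem 11.** *Let an initially empty system undergo $T$ additions and deletions, with at most $m$ constraints present at a time and with numbers as in Theorem 3. Suppose that the sequence can be divided into $r$ intervals, each of which either is a single update or has one point of the box that satisfies all of its systems. Then in total time $(T+rm)m^{o(1)}$, without knowing $r$, we can provide one of the two outcomes of Theorem 3 after every update.*

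**Proof.** A *run* starts the algorithm of Theorem 3 with capacity $2m$, loads the current constraints, and then passes on additions only. If it reports infeasibility while loading, the report is correct for the current system, and a new run starts at the next update. If it reports infeasibility later, or has lasted for $m$ updates, a new run starts at once.

A report during loading occurs only in a single-update interval. A later report shows that no point of the box satisfies all the systems of the run, so the run has crossed a boundary between intervals. Hence there are at most $2r+T/m+1$ runs. $\square$

A bound of $m^{o(1)}$ per update for all sequences is unlikely. An integer distance in a graph can be found by binary search, adding and deleting one difference constraint at a time. Under a standard fine-grained hypothesis, maintaining one exact distance through $m$ edge insertions requires $m^{2-o(1)}$ time [18].

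## 9 Previous Work

### Constraint Systems

Shostak [20] characterized the feasibility of two-variable systems by the residues of cycles, and our term comes from his paper. Aspvall and Shiloach [3] gave a polynomial algorithm that propagates bounds, as our pushes do. Hochbaum and Naor [11] obtained $O(mn^2\log m)$ operations. With randomization, Cohen and Megiddo [8] obtained $\tilde O(n^3+mn)$, and Karczmarz [14] obtained $\tilde O(mn+n^{3/2}m^{3/4})$. These algorithms are exact, and they solve a fixed system. For a fixed system of real difference constraints, almost-linear time is now known [9].

Jiang, Kapralov, Li and Sidford [12] solve linear programs with two nonzeros per row to high accuracy in $\tilde O(m+n^{1.5})$ time. Their result includes optimization, which ours does not. They too group edges and rescale vertices so that coefficients nearly agree, which resembles our use of classes.

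### Incremental Algorithms

Zhou and Müller [22] added bidirectional search to the algorithm of [16]. Karczmarz [13] obtained $O(m+n\log n)$ worst-case time for changing all the difference constraints at one variable. Schutt and Stuckey [19] obtained the same bound per addition for coefficients in $\{-1,0,1\}$.

The closest work is that of Chen et al. [6], which builds on [5, 7] and on the distance structures of [15]. Several ideas here come from those papers:

- Section 4 is a version of their potential reduction method, with contradictions in place of minimum-ratio cycles.
- The periodically rebuilt hierarchy, with alternating vertex and edge reduction, is theirs.
- Section 5 combines the layered repair of [7] with the idea in [6] of running the greedy spanner [1] on a dynamic distance structure.

Choosing roots to hit small neighborhoods follows [2, 15]. Averaging over covers at all scales appears in [17], and our formula for $x$ is a discrete form of Whitney's extension [21].

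What we add is a reduction that works for general coefficients and that maps solutions back. Its new parts are the units of Theorem 8, the treatment of residues through classes, ground vertices and anchors, and the local extension of Theorem 10.

## 10 Extensions

Our algorithm is approximate. Deciding feasibility exactly can require $\varepsilon$ to be exponentially small in $n$, which is outside the range of Theorem 3. An exact algorithm with a similar running time remains open.

The subpolynomial factors are large, and we make no claim of practical speed. It would be interesting to replace them by polylogarithmic ones.

Finally, Theorem 11 charges $m^{1+o(1)}$ whenever the solution has to change, however few variables are involved. In the spirit of the bounded algorithms discussed in [16], one may ask for a total time almost linear in the number of updates plus the number of constraints affected by the best sequence of solutions.

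## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[2] A. Andoni, C. Stein, and P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. In *STOC*, 2020.

[3] B. Aspvall and Y. Shiloach. A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality. *SIAM Journal on Computing*, 9(4), 1980.

[4] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

[5] J. van den Brand, Y. P. Liu, and A. Sidford. Dynamic maxflow via dynamic interior point methods. In *STOC*, 2023.

[6] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *STOC*, 2024. arXiv:2311.18295.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

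[8] E. Cohen and N. Megiddo. Improved algorithms for linear inequalities with two variables per inequality. *SIAM Journal on Computing*, 23(6), 1994.

[9] I. M. Hair, G. Z. Li, J. Li, and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

[10] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62, 1993.

[11] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, 23(6), 1994.

[12] S. Jiang, M. Kapralov, L. Li, and A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740, 2025.

[13] A. Karczmarz. Fully dynamic algorithms for minimum weight cycle and related problems. In *ICALP*, 2021. arXiv:2106.11744.

[14] A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. In *SODA*, 2022. arXiv:2110.15070.

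[15] R. Kyng, S. Meierhans, and M. Probst Gutenberg. A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications. In *STOC*, 2024. arXiv:2311.06402.

[16] G. Ramalingam, J. Song, L. Joskowicz, and R. E. Miller. Solving difference constraints incrementally. Manuscript, 1995. Journal version: Solving systems of difference constraints incrementally, *Algorithmica*, 23(3):261–275, 1999.

[17] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li. Undirected (1+ε)-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. In *STOC*, 2022.

[18] B. Saha, V. Vassilevska Williams, Y. Xu, and C. Ye. Fine-grained optimality of partially dynamic shortest paths and more. In *SODA*, 2025.

[19] A. Schutt and P. J. Stuckey. Incremental satisfiability and implication for UTVPI constraints. arXiv:0709.2961, 2007.

[20] R. Shostak. Deciding linear inequalities by computing loop residues. *Journal of the ACM*, 28:769–779, 1981.

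[21] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36, 1934.

[22] J. Zhou and M. Müller. Solving systems of difference constraints incrementally with bidirectional search. *Algorithmica*, 39:255–274, 2004.
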